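# Variable Selection with Outliers in Responses and Predictors: Oracle Properties and the Sharp Signal Threshold for Independent Designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study sparse linear regression with an unknown error distribution when an adversary may replace $k$ of the $n$ observations, predictors included. The bound $k$ is given, the predictors are sub-Gaussian, and the error density need only have finite Fisher information. For independent predictors we determine, with its leading constant, the smallest coefficient size at which the true model can be selected. A method based on convex programmes attains this threshold, and a local minimax bound shows that no method does better. The number $p$ of predictors may grow exponentially in a power of $n$. We require that $k$ and $q^2\log p$, where $q$ bounds the model size, be smaller than $n$ by more than any power of $\log n$. When the actual number of outliers is smaller than $\sqrt n$ in the same sense, the selected coefficients are also estimated with the efficient oracle variance. The oracle properties extend to correlated predictors with a sparse precision matrix, under a stronger restriction on $k$.

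*Key words:* adversarial contamination, Fisher information, influence function, oracle properties, sharp threshold, variable selection

## 1. Introduction

A selection method for linear regression can be misled by heavy-tailed errors or by wrongly recorded observations. A method that learns the error distribution can deal with the first problem. The second is harder, since a few rows with altered predictors can conceal a relevant variable or create a false one. It is therefore natural to ask how large a coefficient must be to survive both.

Chen *et al.* (2014) combined a kernel profile likelihood with the adaptive lasso. Their main result, Theorem 3, gives consistent selection and an efficient normal limit without knowledge of the error density. It concerns a fixed number of predictors and an uncontaminated sample. They left two extensions open: a diverging number of parameters, and outliers in the predictors as well as the responses.

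Later work treats parts of this problem. Loh (2017) and Smucler & Yohai (2017) proved oracle properties for robust losses at the uncontaminated model, with a variance that depends on the loss. Feng *et al.* (2024) learned the best convex loss in fixed dimension. With corrupted rows, Chen *et al.* (2013) gave sufficient conditions for support recovery, up to constants and logarithms. Gao (2020) found the minimax $\ell_2$ rate under Huber's contamination model. Balakrishnan *et al.* (2017), Liu *et al.* (2020) and Diakonikolas *et al.* (2024) gave polynomial-time estimators with sample size quadratic in $q$. These $\ell_2$ results allow a constant fraction of outliers, but they guarantee selection only for coefficients of order at least $\{q\log(p/q)/n\}^{1/2}+k/n$. For clean data with standard normal errors and uncorrelated predictors, the boundary for exact selection is $(\sqrt{2\log p}+\sqrt{2\log q})/\sqrt n$; see Ji & Jin (2012) and Butucea *et al.* (2018), and also Ndaoud & Tsybakov (2020). To our knowledge, the boundary under contamination has not been determined, even for normal errors.

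We determine it for independent sub-Gaussian predictors and any error density $f$ with finite Fisher information, when $k$ and $q^2\log p$ are smaller than $n$ by more than any power of $\log n$. For a standardized predictor $X$ and error $\epsilon$, the boundary is

$$\inf_h\left\{\frac{\sqrt{2\log p}+\sqrt{2\log q}}{\sqrt n}\,\|h\|_2+\frac{2k}{n}(\sup h-\inf h)\right\},$$

where $h(X,\epsilon)$ ranges over the influence functions of Section 2.1. Our method attains it without knowing $q$, $f$ or the law of $X$. Outliers cost nothing to first order if $k=o(\sqrt{n\log p})$. From that order on, the Fisher information no longer determines the boundary. We also prove oracle properties for designs that include those of Chen *et al.* (2014), whose conclusion is recovered, for a different estimator, when $p$ is fixed and $k=0$.

Several ingredients are classical. The balance between variance and oscillation comes from Huber (1965), Hampel (1974), Bickel (1984) and Rieder (1994). One-step adaptation follows Bickel (1982), score estimation follows Cox (1985), and the treatment of correlation follows Yuan (2010) and Zhang & Zhang (2014). Our initial estimator uses semidefinite weighting as in Balakrishnan *et al.* (2017) and Sasai & Fujisawa (2022), and a curvature argument like that of d'Orsi *et al.* (2021). The lower bound joins the total variation argument of Donoho & Liu (1988) to soft covering (Wyner, 1975). Two steps produce the exact constant. One is a deviation bound that holds for all influence functions in a sieve at once. It replaces sample splitting, which gives no independence against an adversary who sees the whole sample. The other is a coupling in which chance and the adversary share the work of hiding a variable.

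Section 2 describes the method. Section 3 states the theorems and evaluates the threshold, and Section 4 discusses their scope. The conditions and all proofs are in the Appendix.

## 2. The penalized influence function method

The clean sample consists of independent and identically distributed observations from

$$Y_i=X_i'\beta^*+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $X_i\in R^p$ has mean $\mu$ and covariance $\Sigma$ and is independent of $\epsilon_i$. We observe $(x_i,y_i)_{i=1}^n$, which differs from the clean sample in at most $k$ rows. The choice of these rows and their new values may depend on the whole sample and on the model.

Let $\mathcal A=\{j:\beta_j^*\ne0\}$ have at most $q$ elements, $1\le q\le p$. The model may change with $n$. Put

$$\bar p=\max(p,\log n),\quad s=\sqrt{\frac{\log\bar p}{n}},\quad \delta=s+\frac kn,\quad \tau=\log n,\quad L=\lceil\log\log\min(\bar p,n)\rceil .$$

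We write $[x]_c=\max\{-c,\min(x,c)\}$, coordinatewise for vectors, and $\|\cdot\|$ for the Euclidean norm.

Let $\gamma_j$ be the $j$th column of $\Sigma^{-1}$ divided by its $j$th entry. Then $Z_j=\gamma_j'X_1$ is the residual of predictor $j$ on the others, with variance $\sigma_j^2=1/(\Sigma^{-1})_{jj}$. For independent predictors, $Z_j$ is predictor $j$ itself.

### 2.1. Influence functions for known distributions

Let $X\sim G$ be a scalar with mean 0 and variance 1, independent of $\epsilon\sim F$. Suppose that $F$ has density $f$, score $\ell=-f'/f$ and information $I=E\ell(\epsilon)^2<\infty$. Put $S=X\ell(\epsilon)$. Call a bounded Borel function $h(x,r)$ *admissible* if

$$E\{h(X,\epsilon)\mid X\}=E\{h(X,\epsilon)\mid\epsilon\}=0,\qquad E\{h(X,\epsilon)S\}=1 .$$

The two centring conditions make the average of $h$ insensitive to small changes in $G$ and $F$. This average has standard deviation $\|h\|_2/\sqrt n$. Replacing $k$ rows moves it by at most $(k/n)\operatorname{osc}h$, where $\operatorname{osc}h=\sup h-\inf h$. We therefore define

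$$\Gamma(u,v)=\inf_{h\text{ admissible}}\{u\|h\|_2+v\operatorname{osc}h\} \tag{2}$$

and

$$\Gamma_n=\Gamma(u_n,v_n),\qquad u_n=\frac{\sqrt{2\log\bar p}+\sqrt{2\log q}}{\sqrt n},\qquad v_n=\frac{2k}n. \tag{3}$$

### 2.2. The estimator for unknown distributions

The method has an *independent version* and a *correlated version*, according to the design.

**Step 1 (initial estimator).** For $i\le n'=\lfloor n/2\rfloor$, put $V_i=[x_{2i}]_\tau-[x_{2i-1}]_\tau$. With $\rho(t)=\sqrt{1+t^2}$, let

$$\tilde\beta\in\arg\min_\beta\ \frac1{n'}\sum_{i\le n'}w_i\,\rho(y_{2i}-y_{2i-1}-V_i'\beta)+\lambda\|\beta\|_1, \tag{4}$$

and put $r_i=y_i-x_i'\tilde\beta$. The correlated version takes $w_i=1$ and $\lambda=\tau^2\delta$.

The independent version takes $\lambda=\tau^2\sqrt{s\delta}$ and chooses the weights as follows. Let $\Lambda_w=\sum_iw_iV_iV_i'/n'$, and let $\operatorname{off}(\cdot)$ set the diagonal of a matrix to zero. Minimize the largest eigenvalue of $\operatorname{off}(\Lambda_w)-H$ over $w\in[0,1]^{n'}$ with $\sum_i(1-w_i)\le k$ and symmetric $H$ with $\max|H_{jl}|\le\tau s$.

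**Step 2 (residual predictors).** Let $\hat\Sigma$ be the sample covariance of the $[x_i]_\tau$. In the correlated version, $\hat\gamma_j$ minimizes $\|\gamma\|_1$ over vectors with $j$th entry 1 and $|(\hat\Sigma\gamma)_l|\le\tau^3\delta$ for $l\neq j$. In the independent version, $\hat\gamma_j$ is the $j$th unit vector. Put $z_{ij}=\hat\gamma_j'x_i$.

**Step 3 (selection).** Let $A_a$ be the piecewise linear hat functions whose knots $z^{(a)}$ are $\pm\tau$ and the multiples of $1/L$ in $[-L,L]$. The two outer functions are extended as constants. Let $B_b$ be the corresponding hat functions for the knots $r^{(b)}\in L^{-1}\mathbb Z\cap[-L,L]$, convolved with the $N(0,L^{-2})$ density. Both families are partitions of unity.

For a given $j$, let $\pi_a$, $\nu_b$ and $d_b$ be the sample means of $A_a(z_{ij})$, $B_b(r_i)$ and $B_b'(r_i)$. Let $m_{al}$ be the sample covariance of $A_a(z_{ij})$ and $[x_{il}]_\tau$. For a matrix $\theta=(\theta_{ab})$, put

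$$h_\theta(z,r)=\sum_{a,b}\theta_{ab}A_a(z)B_b(r),\qquad M_l(\theta)=\sum_{a,b}\theta_{ab}m_{al}d_b,\qquad \|\theta\|_{(j)}^2=\frac1{n^2}\sum_{i,i'}h_\theta(z_{ij},r_{i'})^2 .$$

Let $\Theta_j$ be the set of $\theta$ such that

$$\sum_a\pi_a\theta_{ab}=0\ \text{ for all }b,\qquad \sum_b\nu_b\theta_{ab}=0\ \text{ for all }a,\qquad M_j(\theta)=1,\qquad \max|\theta_{ab}|\le\tau^2 . \tag{5}$$

The correlated version also requires $|M_l(\theta)|\le\tau^4\delta$ for $l\ne j$. With $\operatorname{osc}\theta=\max\theta_{ab}-\min\theta_{ab}$, define

$$T_j(\theta)=\tilde\beta_j+\frac1n\sum_ih_\theta(z_{ij},r_i),\qquad \operatorname{pen}_j(\theta)=\Big(\sqrt2+\frac1L\Big)s\|\theta\|_{(j)}+\frac kn\operatorname{osc}\theta+\frac\delta L .$$

The selected model is

$$\hat{\mathcal A}=\{j:\ |T_j(\theta)|>\operatorname{pen}_j(\theta)\text{ for some }\theta\in\Theta_j\}. \tag{6}$$

**Step 4 (estimation).** Keep only the columns in $\hat{\mathcal A}$. Compute $\check\beta$ from the correlated version of (4), with $\bar p$ and $k$ replaced by $n$ and $\lfloor\sqrt n\rfloor$. Denote its residuals by $\check r_i$. Let $W$ be the sample covariance of the vectors $B(\check r_i)=(B_b(\check r_i))_b$, and let $\check d$ be the sample mean of their derivatives. Put

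$$\hat c=(W+\tau^{-1}\mathrm{Id})^{-1}\check d,\qquad \hat\psi=\frac{\hat c'B}{\hat c'\check d},\qquad \beta^{R}=\check\beta+\hat\Sigma_{\hat{\mathcal A}\hat{\mathcal A}}^{-1}\,\frac1n\sum_i\tilde x_i\hat\psi(\check r_i),$$

where $\tilde x_i$ is $[x_{i\hat{\mathcal A}}]_\tau$ minus its sample mean.

For $j\in\hat{\mathcal A}$, let $\theta_j$ minimize $\operatorname{pen}_j$ over $\Theta_j$, and let $\hat\beta_j$ be the projection of $\beta_j^R$ on the interval $T_j(\theta_j)\pm\tau^2\delta$. Set $\hat\beta_j=0$ for all other $j$. If a step is undefined, its output is arbitrary.

### 2.3. Computations and tuning

Every step is an explicit formula or a convex programme of size polynomial in $n$ and $p$. In particular, (6) requires two second-order cone programmes for each $j$, each in $O(L^4)$ variables. The user supplies only $k$ and the version. The best $h$ in (3) depends on $q$, but (6) tries all $\theta$, so $q$ need not be known.

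## 3. Asymptotic properties of the estimator

Call a sequence *negligible* if it tends to zero after multiplication by any fixed power of $\log n$. Conditions (a)–(d) are in the Appendix. In brief, (a) asks for sub-Gaussian predictors and (b) for finite Fisher information. Condition (c) asks either for independent predictors with $qs+k/n$ negligible, or for at most $q_0$ non-zero entries in each $\gamma_j$, bounded $\|\gamma_j\|_1$ and negligible $(q+q_0)\delta$. Condition (d) specifies $G$ and requires correlated predictors to be normal.

### 3.1. The threshold for selection

**Theorem 1.** *Suppose that conditions* (a)–(c) *hold, and fix $\eta>0$. With probability tending to one, the following hold for every replacement of at most $k$ rows.*

(i) *$\hat{\mathcal A}\subseteq\mathcal A$.*

(ii) *$\hat{\mathcal A}$ contains every $j$ with $\sigma_j|\beta_j^*|\ge(1+\eta)u_n/\sqrt I+\tau^2k/n$.*

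(iii) *If* (d) *also holds, $\hat{\mathcal A}$ contains every $j$ with $\sigma_j|\beta_j^*|\ge(1+\eta)\Gamma_n$.*

For the converse, let $\mathcal P_n(\zeta,t)$ be the class of models (1) with the following properties. The predictors are independent and satisfy (a), with a large constant $K$ depending only on $G$. Their marginal laws are within total variation distance $\zeta$ of $G$, and the error law is within $\zeta$ of $F$. At most $q$ coefficients are non-zero, and each of these is at least $t$ in absolute value.

**Theorem 2.** *Let $G$ be sub-Gaussian with mean 0 and variance 1, and let $F$ have finite Fisher information. Suppose that $p\ge\log n$, $1\le q\le p/2$, $q\log p=o(n)$ and $k=o(n)$. For each $\eta\in(0,1)$ there is a sequence $\zeta_n\to0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde{\mathcal A}}\ \sup\ \Pr(\tilde{\mathcal A}\ne\mathcal A)\ge\tfrac12 .$$

*The infimum is over all selection rules. The supremum is over $\mathcal P_n(\zeta_n,(1-\eta)\Gamma_n)$ and all possibly randomized adversaries that replace at most $k$ rows. If $G$ and $F$ are symmetric about zero, the bound also holds when every predictor is known to have law $G$.*

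Theorem 1 allows arbitrary sequences of models. So if $qs+k/n$ is negligible, (6) is consistent uniformly over $\mathcal P_n(\zeta_n,(1+\eta)\Gamma_n)$ for every $\zeta_n\to0$. Thus $\Gamma_n$ is the exact local minimax threshold for independent predictors in the range common to the two theorems.

### 3.2. The oracle properties

**Theorem 3.** *(Oracle properties) Suppose that* (a)–(c) *hold. Suppose also that every non-zero coefficient satisfies the bound in Theorem 1(ii), or that* (d) *holds and every non-zero coefficient satisfies the bound in Theorem 1(iii).*

(i) *Consistent selection: with probability tending to one, $\hat{\mathcal A}=\mathcal A$ and $\|\hat\beta-\beta^*\|_\infty\le2\tau^2\delta$.*

(ii) *Efficient estimation: let the error law equal $F$, let the absolute row sums of $\Sigma_{\mathcal{AA}}^{-1}$ be bounded, and let at most $k_0\le k$ rows actually be replaced. For any non-random $\omega\neq0$ such that $k_0\|\omega\|_1/(\|\omega\|\sqrt n)$ is negligible,*

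$$\frac{\sqrt n\,\omega'(\hat\beta_{\mathcal A}-\beta_{\mathcal A}^*)}{(\omega'\Sigma_{\mathcal{AA}}^{-1}\omega)^{1/2}}\to_d N(0,1/I).$$

*Remark 1.* Take a fixed model with bounded predictors and non-singular $\Sigma$, and let $k=0$. All the conditions for the correlated version then hold as soon as $I<\infty$, and the limit law is $N(0,I^{-1}\Sigma_{\mathcal{AA}}^{-1})$. This is the conclusion of Theorem 3 of Chen *et al.* (2014), whose variance constant equals $1/I$ when $\int f''=0$, as in their Remark 2. Second derivatives of $f$, a design density and a compact parameter space are not needed.

*Remark 2.* The order $\sqrt n$ for $k_0$ is the classical limit. Changing a coefficient by $t/\sqrt n$ changes the law of one observation by $O(t/\sqrt n)$ in total variation. Hence $O(t\sqrt n)$ replacements can conceal the change.

### 3.3. The threshold for some error distributions

If $G$ and $F$ are symmetric about zero, Lemma 1 reduces (2) to the choice of a clipping level:

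$$\Gamma(u,v)=\inf_{c>0}\frac{u\,\|[S]_c\|_2+2vc}{E(S[S]_c)} . \tag{7}$$

By continuity of $\Gamma$, it follows that

$$\Gamma_n\sim\frac{u_n}{\sqrt I}\ \ \text{if }\frac{k}{\sqrt{n\log\bar p}}\to0,\qquad\qquad \Gamma_n\sim\frac{4k}{n\,E|X|\int|f'|}\ \ \text{if }\frac{k}{\sqrt{n\log\bar p}}\to\infty .$$

For predictors uniform on $\{-1,1\}$ and standard Laplace errors, $|S|=1$. Then $\Gamma_n=u_n+4k/n$ for all $k$. For normal predictors and a symmetric unimodal $f$, the second limit is $\sqrt{2\pi}\,k/\{nf(0)\}$. Table 1 evaluates both limits.

Table 1. *Limiting constants of the threshold for standard normal predictors*

| Error distribution | $\Gamma_n/u_n$, few outliers | $n\Gamma_n/k$, many outliers |
|---|---|---|
| Standard normal | 1.000 | 6.283 |
| $t$ with 3 degrees of freedom | 1.225 | 6.820 |
| Logistic | 1.732 | 10.027 |
| Standard Cauchy | 1.414 | 7.875 |

## 4. Concluding remarks

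For independent sub-Gaussian predictors, one variational quantity gives the combined price of dimension, error distribution and outliers. The estimator that attains it is also efficient when few outliers are actually present.

The results have limits. They do not cover a constant fraction of outliers, heavy-tailed clean predictors, or models with $q^2\log p$ of order $n$ or more. For correlated predictors we prove only sufficient conditions. The lower bound is local, in that the unknown laws vary in shrinking neighbourhoods. Finally, the tuning sequences were chosen for the proofs, and we make no claim about small samples.

## References

Balakrishnan, S., Du, S. S., Li, J. & Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. *Proc. COLT*.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–671.

Bickel, P. J. (1984). Robust regression based on infinitesimal neighbourhoods. *Ann. Statist.* **12**, 1349–1368.

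Butucea, C., Ndaoud, M., Stepanova, N. A. & Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**, 1837–1875.

Chen, Y., Caramanis, C. & Mannor, S. (2013). Robust sparse regression under adversarial corruption. *Proc. ICML*.

Chen, Z., Tang, M.-L., Gao, W. & Shi, N.-Z. (2014). New robust variable selection methods for linear regression models. *Scand. J. Statist.* **41**, 725–741.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* **37**, 271–288.

Diakonikolas, I., Kane, D. M., Karmalkar, S., Pensia, A. & Pittas, T. (2024). Robust sparse estimation for Gaussians with optimal error under Huber contamination. *Proc. ICML*.

Donoho, D. L. & Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16**, 552–586.

d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D. & Tiegel, S. (2021). Consistent estimation for PCA and sparse regression with oblivious outliers. *Proc. NeurIPS*.

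Feng, O. Y., Kao, Y.-C., Xu, M. & Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli* **26**, 1139–1170.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.* **69**, 383–393.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* **36**, 1753–1758.

Ji, P. & Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* **40**, 73–103.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach spaces*, Springer, Berlin.

Liu, L., Shen, Y., Li, T. & Caramanis, C. (2020). High dimensional robust sparse regression. *Proc. AISTATS*.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* **45**, 866–896.

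Ndaoud, M. & Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory* **66**, 2517–2532.

Rieder, H. (1994). *Robust asymptotic statistics*, Springer, New York.

Sasai, T. & Fujisawa, H. (2022). Outlier robust and sparse estimation of linear regression coefficients. arXiv preprint.

Smucler, E. & Yohai, V. J. (2017). Robust and sparse estimators for linear regression models. *Comput. Statist. Data Anal.* **111**, 116–130.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21**, 163–179.

Yuan, M. (2010). High dimensional inverse covariance matrix estimation via linear programming. *J. Mach. Learn. Res.* **11**, 2261–2286.

Zhang, C.-H. & Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. Ser. B* **76**, 217–242.

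## Appendix

**Conditions.** The constant $K$ and the laws $F$ and $G$ do not depend on $n$.

(a) The sub-Gaussian norm of $\omega'X_1$ is at most $K\|\omega\|$ for all $\omega$, and the eigenvalues of $\Sigma$ are at least $1/K$.

(b) The law of $\epsilon_1$ converges weakly to $F$, which has an absolutely continuous density and $I<\infty$.

(c) One of the following holds.

- (c1) The predictors are independent, the independent version is used, and $\kappa:=qs+k/n$ is negligible.
- (c2) Each $\gamma_j$ has at most $q_0$ non-zero entries and $\|\gamma_j\|_1\le K$. The correlated version is used, and $\kappa:=(q+q_0)\delta$ is negligible.

(d) The law of $(Z_j-EZ_j)/\sigma_j$ converges weakly to $G$, uniformly in $j\in\mathcal A$. Under (c2), $X_1$ is normal.

**Conventions.** The symbols $c$ and $C$ denote positive constants, and $\tilde O(x)$ means $O(x\tau^C)$. Note that $\delta\le\kappa$, and that every power of $L$ is $o(\min(\tau,\log\bar p))$. We write $P_n$ for averages over the clean sample. The symbols $P$ and $E$ denote expectation over a fresh clean observation, with estimated quantities held fixed. Put $\Delta=\tilde\beta-\beta^*$. The bounds in Lemmas 3–5 hold on events that depend only on the clean sample and have probability tending to one.

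**Lemma 1.**

(i) *The infimum in* (2) *is unchanged if $h$ must have bounded derivatives of every order and satisfy both centring conditions at every real point. For such $h$, $E(hS)=E(X\partial_rh)$.*

(ii) *$\Gamma$ is continuous and homogeneous on $[0,\infty)^2$, with $\Gamma(u,0)=u/\sqrt I$ and $(u+2v)/\sqrt I\le\Gamma(u,v)\le C(u+v)$.*

(iii) *Convolving $F$ with another law does not decrease $\Gamma$.*

(iv) *If $G$ and $F$ are symmetric about zero, then* (7) *holds.*

*Proof.* (i) For a random variable $\xi$ and an independent standard normal $N$, map a bounded function $g$ to $x\mapsto E\bar g(x+tN)$, where $\bar g(z)=E\{g(\xi)\mid\xi+tN=z\}$. This map preserves bounds and $Eg(\xi)$, and its output has bounded derivatives. It is an $L^2$ contraction that tends strongly to the identity as $t\to0$. Indeed, the $L^2$ error is $O(t)$ for Lipschitz $g$, and such $g$ are dense. Apply the map in both arguments of $h$ and renormalize. The last identity is integration by parts.

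(ii) For admissible $h$ we have $1\le\|h\|_2\sqrt I$ and $1\le\frac12\operatorname{osc}(h)\,E|S|$. This gives the lower bound. Products of bounded centred approximations to $x$ and $\ell(r)/I$ give the upper bound and the value of $\Gamma(u,0)$. As an infimum of linear functions, $\Gamma$ is upper semicontinuous. Monotonicity and homogeneity give lower semicontinuity.

(iii) Let $h$ be as in (i) for the error $\epsilon+\xi$. Then $Eh(x,r+\xi)$ is admissible for $\epsilon$, and its norm and oscillation are no larger.

(iv) Replace an admissible $h$ by its odd part $h_1$ in $x$. Then $E(h_1S)=1$, $\|h_1\|_2\le\|h\|_2$ and $|h_1|\le b:=\frac12\operatorname{osc}h$. The function $[tS]_b$ maximizes $thS-h^2/2$ pointwise under $|h|\le b$. Choose $t$ with $\|[tS]_b\|_2=\|h_1\|_2$, or let $t\to\infty$ if there is none. Then $E(S[tS]_b)\ge1$, in the limit in the second case. Conversely, normalized clipped scores are admissible by symmetry. □

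**Lemma 2.** *Let $(V_i,\xi_i)$ be independent copies of $(V,\xi)$, where the $p$ coordinates of $V$ have bounded sub-Gaussian norms. Let $g(t,\xi)$ be 1-Lipschitz in $t$. For each $R$, with probability at least $1-\bar p^{-4}$,*

$$\sup_{\|\omega\|_1\le R}\big|(P_n-P)\{g(\omega'V,\xi)-g(0,\xi)\}\big|\le CRs .$$

*If $g_1$ and $g_2$ are 1-Lipschitz and bounded by 1, the same bound holds for $g_1(\omega_1'V,\xi)g_2(\omega_2'V,\xi)-g_1(0,\xi)g_2(0,\xi)$, uniformly over $\|\omega_1\|_1,\|\omega_2\|_1\le R$.*

*Proof.* We use the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12). For random signs $\varsigma_i$, contractions $\phi_i$ with $\phi_i(0)=0$ and a convex increasing $\Psi$, it states that

$$E\Psi\Big(\tfrac12\sup_t\Big|\sum\varsigma_i\phi_i(t_i)\Big|\Big)\le E\Psi\Big(\sup_t\Big|\sum\varsigma_it_i\Big|\Big).$$

After symmetrization, the moment generating function of our supremum at $x>0$ is therefore at most

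$$E\exp\Big(CxR\Big\|n^{-1}\sum\varsigma_iV_i\Big\|_\infty\Big)\le2p\exp(Cx^2R^2/n).$$

Chernoff's bound gives the first claim. For products, write $4g_1g_2=(g_1+g_2)^2-(g_1-g_2)^2$. One contraction removes the squares, convexity of the exponential separates the sums, and a second contraction removes $g_1$ and $g_2$. □

**Lemma 3.** *Under* (a)–(c), *$\|\Delta\|^2+\lambda\|\Delta\|_1=\tilde O(\kappa\delta)$. For the correlated version this holds with $\kappa=q\delta$ whenever $q\delta$ is negligible, with no assumption on the $\gamma_j$ and for any $\bar p\ge p$ tending to infinity.*

*Proof.* Let $V_i^\circ$ be the clean version of $V_i$, and put $e_i=\epsilon_{2i}-\epsilon_{2i-1}$. Let $\mathcal O$ be the set of contaminated pairs. With probability tending to one, no clean entry of an active column is clipped. Then $y_{2i}-y_{2i-1}-V_i'\beta^*=e_i$ for $i\notin\mathcal O$. Put $\bar w_i=w_i1\{i\notin\mathcal O\}$, so that $\sum(1-\bar w_i)\le2k$. Define

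$$J_1(\omega)=\frac1{n'}\sum_i(1-\bar w_i)(\omega'V_i^\circ)^2,\qquad J_2(\omega)=\frac1{n'}\sum_{i\in\mathcal O}w_i(\omega'V_i)^2 .$$

Clipping gives $J_1+J_2\le C\tau^2(k/n)\|\omega\|_1^2$, which suffices for the correlated version. Under (c1) we claim that

$$J_1(\omega)+J_2(\omega)\le C\tau^2\{(k/n)\|\omega\|^2+s\|\omega\|_1^2\}\quad\text{for all }\omega. \tag{8}$$

Take $\|\omega\|=1$. The matrix $\Lambda^\circ=\sum_iV_i^\circ V_i^{\circ\prime}/n'$ is entrywise within $Cs$ of its mean, which is diagonal. The variable $\omega'V_i^\circ$ is sub-Gaussian, since $V_i^\circ$ has independent symmetric coordinates. Apply Lemma 2 to $\min(t^2,\tau^2)$ for dyadic $R\in[1,2\sqrt p]$, and subtract the result from $\omega'\Lambda^\circ\omega$. This gives

$$\frac1{n'}\sum_i\{(\omega'V_i^\circ)^2-\tau^2\}_+\le C\tau s\|\omega\|_1^2,$$

which proves (8) for $J_1$.

In Step 1, the choice $w_i=1\{i\notin\mathcal O\}$, $H=\operatorname{off}(\Lambda^\circ)$ is feasible and has value at most $4\tau^2k/n'$. So the chosen weights satisfy $\omega'\operatorname{off}(\Lambda_w)\omega\le4\tau^2k/n'+\tau s\|\omega\|_1^2$. The diagonal entries of $\Lambda_w-\Lambda^\circ$ are at most $4\tau^2k/n'$. Since $J_2=\omega'(\Lambda_w-\Lambda^\circ)\omega+J_1$, (8) follows.

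Now let

$$\mathcal B=\frac1{n'}\sum_i\bar w_i\{\rho(e_i-\Delta'V_i^\circ)-\rho(e_i)+\rho'(e_i)\Delta'V_i^\circ\}\ge0 .$$

The vector $\sum_i\rho'(e_i)V_i^\circ/n'$ has mean zero and maximum norm at most $Cs$. Optimality in (4), the bound $|\rho'|\le1$ and the Cauchy–Schwarz inequality give

$$\mathcal B\le Cs\|\Delta\|_1+C\sqrt{(k/n)\{J_1(\Delta)+J_2(\Delta)\}}+\lambda(2\|\Delta_{\mathcal A}\|_1-\|\Delta\|_1).$$

In either version, it follows for large $n$ that

$$\mathcal B+\tfrac12\lambda\|\Delta\|_1\le r_*\|\Delta\|,\qquad r_*=2\lambda\sqrt q+\tau^2k/n,\qquad r_*^2=\tilde O(\kappa\delta). \tag{9}$$

If $\Delta\ne0$, then $\omega=\Delta/\|\Delta\|$ has $\|\omega\|_1\le R:=2r_*/\lambda$, and $Rs\le2r_*\to0$.

By (b), there is a constant $M$ with $\Pr(|e_i|\le M)\ge1/2$. For $|e|\le M$ we have $\rho(e-t)-\rho(e)+\rho'(e)t\ge c\min(t^2,|t|)$. Hence

$$\mathcal B\ge c\min(\|\Delta\|^2,\|\Delta\|)\Big[\frac1{n'}\sum_i1\{|e_i|\le M\}\min\{(\omega'V_i^\circ)^2,1\}-\frac{2k}{n'}\Big].$$

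Without clipping, the summand has mean bounded away from zero, by (a) and the Paley–Zygmund inequality. Clipping changes this mean by $O(R/n)$. By Lemma 2, the bracket is therefore bounded away from zero. Now (9) gives $\|\Delta\|\le Cr_*$ and $\lambda\|\Delta\|_1\le Cr_*^2$. □

**Lemma 4.** *Under* (a)–(c), *the following hold uniformly in all indices.*

(i) *$\|\hat\gamma_j\|_1\le C$, $\|\hat\gamma_j-\gamma_j\|_1=\tilde O(\kappa)$, and $|(\Sigma\hat\gamma_j)_l|\le2\tau^3\delta$ for $l\ne j$.*

(ii) *The sample means of $A_a(z_{ij})$ and $(A_aA_{a'})(z_{ij})$ are within $CL\delta$ of $EA_a(\hat\gamma_j'X)$ and $E(A_aA_{a'})(\hat\gamma_j'X)$. Also, $m_{al}$ is within $CL\tau\delta$ of the $l$th entry of $\operatorname{Cov}\{A_a(\hat\gamma_j'X),X\}$.*

(iii) *The sample means of $B_b$, $B_bB_{b'}$ and $B_b'$ at the $r_i$ are within $\tilde O(\delta+\|\Delta\|)$ of their expectations at $\epsilon$.*

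*Proof.* Part (i) is trivial under (c1). Under (c2), the entries of $\hat\Sigma-\Sigma$ are $O(\tau^2\delta)$, so $\gamma_j$ is feasible in Step 2. Thus $\|\hat\gamma_j\|_1\le\|\gamma_j\|_1$, and the third bound follows. For $\omega=\hat\gamma_j-\gamma_j$, whose $j$th entry is zero, we then have

$$\|\omega\|_1^2\le4q_0\|\omega\|^2\le4q_0K\,\omega'\Sigma\omega\le8q_0K\tau^3\delta\|\omega\|_1 .$$

For (ii) and (iii), replacing $k$ rows changes the mean of a function $g$ by at most $2(k/n)\sup|g|$. For the clean means, use Hoeffding's inequality and Lemma 2, with the radii supplied by (i) and Lemma 3. Clipping changes the covariances by $O(1/n)$. In (iii), use also $E|X'\Delta|\le C\|\Delta\|$. □

**Lemma 5.** *Assume* (a)–(c), *and let $D$ be a non-random, non-empty set of columns. For all $j\in D$ and $\theta\in\Theta_j$,*

$$|T_j(\theta)-\beta_j^*|\le\Big(\sqrt{\frac{2\log|D|}n}+\frac sL\Big)\|\theta\|_{(j)}+\frac kn\operatorname{osc}\theta+\frac\delta L .$$

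*Proof.* Keep $\tilde\beta$, $\hat\gamma_j$ and $\theta$ fixed, and restore the clean rows in $T_j(\theta)$. This changes it by at most $(k/n)\operatorname{osc}\theta$. Put

$$\pi_a^\circ=EA_a(Z_j),\quad \pi_a^\dagger=EA_a(\hat\gamma_j'X),\quad \nu_b^\circ=EB_b(\epsilon),\quad d_b^\circ=EB_b'(\epsilon).$$

By the product form of Lemma 2, together with Lemmas 3 and 4(i),

$$(P_n-P)A_a(\hat\gamma_j'X)B_b(\epsilon-X'\Delta)=(P_n-P)A_a(Z_j)B_b(\epsilon)+\tilde O(\kappa\delta).$$

The first term on the right equals

$$P_n\{A_a(Z_j)-\pi_a^\circ\}\{B_b(\epsilon)-\nu_b^\circ\}+\pi_a^\circ(P_n-P)B_b(\epsilon)+\nu_b^\circ(P_n-P)A_a(Z_j). \tag{10}$$

By Taylor's theorem, $PA_a(\hat\gamma_j'X)B_b(\epsilon-X'\Delta)$ equals

$$\pi_a^\dagger\nu_b^\circ-\pi_a^\dagger d_b^\circ\mu'\Delta-d_b^\circ\operatorname{Cov}\{A_a(\hat\gamma_j'X),X'\Delta\}+\tilde O(\|\Delta\|^2). \tag{11}$$

Multiply by $\theta_{ab}$ and sum. We have $\|\Delta\|=\tilde O(\kappa)$ and $\|\mu\|\le C$. By (5) and Lemma 4,

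$$\sum_a\pi_a^\dagger\theta_{ab}=\tilde O(\delta),\qquad \sum_a\pi_a^\circ\theta_{ab}=\tilde O(\kappa),\qquad \sum_b\nu_b^\circ\theta_{ab}=\tilde O(\kappa).$$

Moreover, $\pi^{\dagger\prime}\theta\nu^\circ=(\pi^\dagger-\pi)'\theta(\nu^\circ-\nu)$, and the two marginal deviations in (10) are $O(s)$. Hence the last two terms of (10) and the first two of (11) contribute $\tilde O(\kappa\delta)$.

In the covariance term, replacing $d_b^\circ$ by $d_b$ costs $\tilde O\{(\delta+\|\Delta\|)\|\Delta\|\}=\tilde O(\kappa\delta)$. Under (c1), only $\Delta_j$ enters the covariance, and the term becomes $-M_j(\theta)\Delta_j+\tilde O(\delta|\Delta_j|)$. Under (c2), it becomes $-\sum_lM_l(\theta)\Delta_l+\tilde O(\delta\|\Delta\|_1)$. In both cases this is $-\Delta_j+\tilde O(\kappa\delta)$. Therefore

$$|T_j(\theta)-\beta_j^*|\le|N_j(\theta)|+\frac kn\operatorname{osc}\theta+\tilde O(\kappa\delta), \tag{12}$$

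where $N_j(\theta)=P_n\sum_{a,b}\theta_{ab}\{A_a(Z_j)-\pi_a^\circ\}\{B_b(\epsilon)-\nu_b^\circ\}$.

Introduce the non-random norm

$$|\theta|_j=\{Eh_\theta(Z_j,\epsilon)^2\}^{1/2}+\tau^{-3}\max|\theta_{ab}|$$

on the space of all matrices $\theta$. If $|\theta|_j\le1$, the summands of $N_j(\theta)$ have mean zero, variance at most 1 and absolute value at most $4\tau^3$. Put $x=\sqrt{2\log|D|}+\sqrt{\log\bar p}/(2L)$. Bernstein's inequality gives

$$\Pr\{\sqrt n|N_j(\theta)|>x\}\le2\exp(-x^2/2+C\tau^3s\log\bar p)\le\frac2{|D|}\exp\Big(-\frac{\log\bar p}{9L^2}\Big).$$

The unit ball has an $L^{-2}$-net whose cardinality has logarithm $O(L^4\log L)=o(L^{-2}\log\bar p)$. By a union bound and linearity, with probability tending to one,

$$\sqrt n|N_j(\theta)|\le(1-L^{-2})^{-1}x\,|\theta|_j\quad\text{for all }j\in D\text{ and all }\theta.$$

For $\theta\in\Theta_j$, Lemma 4 gives $|\theta|_j\le\|\theta\|_{(j)}+2/\tau$. Substitution in (12) completes the proof. □

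**Proof of Theorem 1.** Lemma 5 with $D=\{1,\dots,p\}$ gives $|T_j(\theta)-\beta_j^*|\le\operatorname{pen}_j(\theta)$ for all $j$ and $\theta\in\Theta_j$. This proves (i). Lemma 5 with $D=\mathcal A$ shows that $j\in\mathcal A$ is selected whenever some $\theta\in\Theta_j$ satisfies

$$|\beta_j^*|>u_n\|\theta\|_{(j)}+v_n\operatorname{osc}\theta+2(s\|\theta\|_{(j)}+\delta)/L . \tag{13}$$

It remains to exhibit such a $\theta$. By (a), the $\sigma_j$ are bounded above and away from zero, and the $EZ_j$ are bounded.

(ii) Choose a smooth bounded $\psi$ with bounded derivatives such that $\int\psi\,dF=0$, $\int\psi'dF=1$ and $\|\psi\|_2\le(1+\eta/2)/\sqrt I$. Its interpolant $\sum_b\psi(r^{(b)})B_b$ and the derivative of that interpolant are uniformly bounded, and they converge locally uniformly to $\psi$ and $\psi'$. Let $\theta_{ab}$ be the product of $z^{(a)}$ and $\psi(r^{(b)})$, centred under $\pi$ and $\nu$ respectively. Since $\sum_az^{(a)}A_a(z)=[z]_\tau$, Lemma 4 and (b) give, uniformly in $j$,

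$$M_j(\theta)=\sigma_j^2+o(1),\quad M_l(\theta)=O(\tau^3\delta)\ (l\ne j),\quad \|\theta\|_{(j)}=\sigma_j\|\psi\|_2+o(1),\quad \max|\theta_{ab}|=O(\tau).$$

So $\theta/M_j(\theta)$ lies in $\Theta_j$ and satisfies (13) under the stated bound. We also obtain

$$\min_{\theta\in\Theta_j}\operatorname{pen}_j(\theta)\le C\tau\delta\quad\text{for every }j. \tag{14}$$

(iii) By passing to subsequences, we may assume that $(u_n,v_n)/\delta$ converges. By Lemma 1, $\Gamma_n\ge c\delta$, and there is a fixed smooth admissible $h$ with $u_n\|h\|_2+v_n\operatorname{osc}h\le(1+\eta/2)\Gamma_n$ for large $n$. Put

$$\theta_{ab}^\circ=\sigma_j^{-1}h\{(z^{(a)}-EZ_j)/\sigma_j,\ r^{(b)}\}.$$

The function $h_{\theta^\circ}$ and its $r$-derivative are uniformly bounded. They approximate the rescaled $h$ and its $r$-derivative uniformly on compact sets.

The sections of $h$ are uniformly bounded and Lipschitz, and each has mean zero. By (b), (d) and Lemma 4, the sums $\sum_a\pi_a\theta_{ab}^\circ$ and $\sum_b\nu_b\theta_{ab}^\circ$ therefore tend to zero, uniformly in $a$, $b$ and $j\in\mathcal A$. Let $\theta$ be $\theta^\circ$ centred under both $\pi$ and $\nu$. Then $\max|\theta_{ab}-\theta_{ab}^\circ|=o(1)$, and

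$$\|\theta\|_{(j)}=\|h\|_2/\sigma_j+o(1),\qquad \operatorname{osc}\theta\le\operatorname{osc}h/\sigma_j+o(1).$$

Under (d), predictor $j$ is the sum of $Z_j$ and a variable independent of $Z_j$. Lemma 4 and uniform integrability then give

$$M_j(\theta)\to\iint x\,\partial_rh(x,r)\,G(dx)F(dr)=1.$$

Under (c2), normality gives $\operatorname{Cov}\{A_a(\hat\gamma_j'X),X\}=c_a\Sigma\hat\gamma_j$ with $|c_a|\le C$. By Lemma 4, $M_l(\theta)=O(L^C\tau^3\delta)=o(\tau^4\delta)$ for $l\ne j$. Thus $\theta/M_j(\theta)\in\Theta_j$, and for this matrix the right-hand side of (13) is at most $(1+\eta/2)\Gamma_n/\sigma_j+o(\delta)$. □

**Proof of Theorem 2.** It suffices to prove the bound for each fixed $\zeta>0$, since a diagonal argument then gives $\zeta_n$. Put $t=(1-\eta)\Gamma_n$, which tends to zero. By passing to subsequences, assume that $(u_n,v_n)/t\to(u,v)$ and

$$\frac{\sqrt{\log p}}{\sqrt{\log p}+\sqrt{\log q}}\to\alpha\in[\tfrac12,1].$$

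Then $\Gamma(u,v)=1/(1-\eta)$.

Replace $F$ by its convolution with a logistic law of small scale, so that it moves by at most $\zeta/2$ in total variation. The new score $\ell$ is bounded and continuous. By Lemma 1(iii), $\Gamma(u',v')>1$ for $(u',v')=(1-\eta/2)(u,v)$. If $u=0$, take instead any $u'\in(0,\eta v/2)$. Let $P_0=G\otimes F$.

*Step 1: a decomposition of the score.* We claim that

$$S+g_1(x)+g_2(r)=U+w,\qquad \|U\|_2<u',\qquad \|w\|_1\le2v', \tag{15}$$

where $g_1$, $g_2$ and $w$ are bounded and have mean zero, and $w$ vanishes for large $|x|$.

First allow $g_1$ and $g_2$ to have any mean. The functions $U+w-g_1-g_2$ then form an open convex subset of $L^2(P_0)$. If it does not contain $S$, separation gives $h\neq0$, orthogonal to all bounded functions of $x$ alone or of $r$ alone, such that

$$E(hS)\ge u'\|h\|_2+v'(\operatorname{ess\,sup}h-\operatorname{ess\,inf}h).$$

If $v'>0$, a normalized version of $h$ is admissible, so $\Gamma(u',v')\le1$. If $v'=0$, the last term is absent, so $u'\le\sqrt I$ and again $\Gamma(u',v')\le1$. This contradiction proves the decomposition. Centring $g_1$, $g_2$ and $U$ preserves (15).

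If $G$ and $F$ are symmetric, project (15) on the functions that are odd in both arguments. This gives $g_1=g_2=0$.

*Step 2: two tilted laws.* Let $G_1=(1+tg_1)G$. Let $P_1$ be the law of $(x,e+tx)$, where $x\sim G_1$ and $e\sim(1+tg_2)F$ are independent. Write

$$\frac{dP_1}{dP_0}=\{1+tg_1(x)\}\{1+tg_2(r-tx)\}\frac{f(r-tx)}{f(r)}=1+tS_n .$$

Then $S_n\to U+w$ in $P_0$-probability, and $|S_n|\le Ce^{C|x|}$. So the convergence holds in every $L^m(P_0)$ with $m<\infty$.

If $u=0$, put $Q_0=P_0$ and $Q_1=P_1$, and use $q=1$ in the rest of the proof. If $u>0$, put

$$Q_0=\{1+\alpha t(S_n-w)\}P_0,\qquad Q_1=Q_0+twP_0 .$$

These are probability measures for large $n$. If $v=0$, then $Q_0=Q_1$. If $v>0$, then $k\to\infty$, and (15) gives in both cases

$$\operatorname{TV}(Q_0,Q_1)\le\{1-\eta/4+o(1)\}\,2k/n . \tag{16}$$

Suppose that $u>0$, so that $nt^2=O(\log p)$. We have

$$\frac{dQ_1}{dP_1}=1-(1-\alpha)t\,\frac{S_n-w}{1+tS_n}.$$

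Both $\log(dQ_0/dP_0)$ and $\log(dQ_1/dP_1)$ are bounded in absolute value by $Ct(1+|x|)$. Under $Q_0$ and $Q_1$ respectively, their variances are $O(t^2)$. By Taylor expansion, their means are

$$\tfrac12\alpha^2t^2\|U\|_2^2+o(t^2)\qquad\text{and}\qquad\tfrac12(1-\alpha)^2t^2\|U\|_2^2+o(t^2).$$

By Chebyshev's inequality, with probability tending to one under $Q_0^n$ and $Q_1^n$ respectively,

$$\frac{dQ_0^n}{dP_0^n}\le p^{1-\eta/2},\qquad\text{and}\qquad\frac{dQ_1^n}{dP_1^n}\le q^{1-\eta/2}\ \text{ if }\alpha<1. \tag{17}$$

If $\alpha=1$, then $Q_1=P_1$.

*Step 3: one tilted column cannot be detected.* Let $F_0$ be the law of $r$ under $Q_0$, and $F_1$ the law of $r-tx$ under $Q_1$. Both are within $O(t)$ of $F$ in total variation.

Draw $n$ errors from $F_0$ and, independently, $m=p-q+1$ columns from $G^n$. Compare this with the experiment in which one uniformly chosen column is instead drawn from $Q_0$ conditionally on the errors. The likelihood ratio is $m^{-1}\sum_jR_j$, where

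$$R_j=\frac{dQ_0^n/dP_0^n}{dF_0^n/dF^n}$$

is evaluated at column $j$ and the errors. Given the errors, the $R_j$ are independent with mean 1. Truncating at a level $b$ and bounding the conditional variance gives

$$E\Big|\frac1m\sum_jR_j-1\Big|\le2Q_0^n(R_1>b)+\sqrt{b/m}.$$

The denominator of $R_1$ is below $p^{-\eta/4}$ with $Q_0^n$-probability at most $p^{-\eta/4}$. With $b=p^{1-\eta/4}$, (17) shows that the two experiments are within $o(1)$ in total variation.

The same argument applies to $Q_1$, written in the coordinates $(x,r-tx)$, with error law $F_1$ and $q$ columns from $G_1^n$. Whenever $Q_0=P_0$ or $Q_1=P_1$, the corresponding two experiments coincide and no argument is needed.

*Step 4: coupling.* Choose a uniformly random set $\mathcal A_0$ of $q-1$ columns and a uniformly random $j\notin\mathcal A_0$. Put $\mathcal A_1=\mathcal A_0\cup\{j\}$. Draw the columns in $\mathcal A_0$ from $G_1^n$ and those outside $\mathcal A_1$ from $G^n$.

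Form two samples that share these columns. In each row, draw $(X_{ij},r_i)$ from $Q_0$ for the first sample and from $Q_1$ for the second, using a maximal coupling. In both samples put $Y_i=t\sum_{l\in\mathcal A_0}X_{il}+r_i$.

By Step 3, given $\mathcal A_0$, the first sample is within $o(1)$ of a model (1) with support $\mathcal A_0$ and error law $F_0$. Given $\mathcal A_1$, the second is within $o(1)$ of a model with support $\mathcal A_1$ and error law $F_1$. In both models the active columns have law $G_1$ and coefficient $t$, and the other columns have law $G$. The mean vector has norm $O(t\sqrt q)=o(1)$, so both models lie in $\mathcal P_n(\zeta,t)$ for large $n$.

By (16), or because $Q_0=Q_1$, the samples differ in at most $2k$ rows with probability tending to one. Taking half of these rows from each sample gives a data set within $k$ rows of both. Under either model, let the adversary draw this data set from its conditional law given the sample and the support. If the draw would need more than $k$ replacements, the adversary changes nothing.

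A selection rule applied to the common data set cannot return both $\mathcal A_0$ and $\mathcal A_1$. Hence its two average error probabilities sum to at least $1-o(1)$. In the symmetric case $G_1=G$, which gives the last assertion. □

**Proof of Theorem 3.** Part (i) follows from Theorem 1, Lemma 5, (14) and the projection in Step 4.

For (ii), we may analyse Step 4 with $\hat{\mathcal A}$ replaced by $\mathcal A$, and we drop the subscript $\mathcal A$. Now write $\Delta=\check\beta-\beta^*$. Since $k_0\le\sqrt n$ eventually and $q/\sqrt n$ is negligible, Lemma 3 gives

$$\|\Delta\|^2=\tilde O(q/n),\qquad\|\Delta\|_1=\tilde O(q/\sqrt n).$$

Let $c^\circ$ and $d^\circ$ be the population versions of $\hat c$ and $\check d$ under $F$. By integration by parts, $c^\circ$ maximizes

$$I-\operatorname{Var}\{c'B(\epsilon)-\ell(\epsilon)\}-\|c\|^2/\tau,$$

and the maximum equals $c^{\circ\prime}d^\circ$. Interpolants of smooth bounded approximations to $\ell$ have $\|c\|^2=O(L^2)=o(\tau)$, so the maximum tends to $I$. Hence the centred version $\psi_n$ of $c^{\circ\prime}B/(c^{\circ\prime}d^\circ)$ converges to $\ell/I$ in $L^2(F)$. As in Lemma 4(iii), and because the inverse defining $\hat c$ has norm at most $\tau$, both $\hat c-c^\circ$ and $\check d-d^\circ$ are $\tilde O(\sqrt{q/n})$.

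Put

$$\xi=\hat\Sigma(\beta^R-\beta^*)=\hat\Sigma\Delta+\frac1n\sum_i\tilde x_i\hat\psi(\check r_i).$$

Let $o$ be a coordinate vector or the unit vector in the direction $\Sigma^{-1}\omega$. Then $\|o\|_1\le C\|\omega\|_1/\|\omega\|$. With probability tending to one, no clean entry is clipped and $|o'X_i|\le\tau$ for all $i$ and all these $o$. Restoring the clean rows changes $o'\xi$ by $\tilde O(k_0\|o\|_1/n)$.

Expand $\hat\psi(\epsilon_i-X_i'\Delta)$ to first order. The remainder contributes $\tilde O\{P_n(X'\Delta)^2\}=\tilde O(q/n)$. By Bernstein's inequality, the vectors $P_n\{o'(X-P_nX)B_b'(\epsilon)X\}$ and the clean version of $\hat\Sigma o$ are within $\tilde O(n^{-1/2})$ of $d_b^\circ\Sigma o$ and $\Sigma o$ in maximum norm. Also, $E\hat\psi'(\epsilon)=1+\tilde O(\sqrt{q/n})$. So the linear term cancels $o'\hat\Sigma\Delta$ up to $\tilde O(q/n)$.

The sample covariances of $o'X_i$ with the $B_b(\epsilon_i)$ are $\tilde O(n^{-1/2})$. We may therefore replace $\hat\psi$ by $\psi_n$ in the leading term. Uniformly over these $o$,

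$$o'\xi=P_n\{o'(X-\mu)\psi_n(\epsilon)\}+\tilde O\Big(\frac{q+k_0\|o\|_1}n\Big), \tag{18}$$

and the remainder is $o(n^{-1/2})$.

Conditionally on the errors, the leading term of (18) is sub-Gaussian. Hence $\|\xi\|_\infty\le\tau/\sqrt n$ with probability tending to one. The entries of $\hat\Sigma-\Sigma$ are $\tilde O(n^{-1/2})$, and $\Sigma^{-1}$ has bounded absolute row sums. So $\hat\Sigma$ is invertible and $\|\beta^R-\beta^*\|_\infty\le C\tau/\sqrt n$. By (14), the projection in Step 4 is inactive, and $\hat\beta=\beta^R$.

Finally, $\|(\hat\Sigma-\Sigma)o\|_\infty=\tilde O(n^{-1/2})$, which gives

$$o'\Sigma(\hat\beta-\beta^*)=o'\xi+\tilde O(q/n).$$

The squares of $o'(X-\mu)\psi_n(\epsilon)$ are uniformly integrable, and their mean is $\{1+o(1)\}\,o'\Sigma o/I$. Take $o$ in the direction $\Sigma^{-1}\omega$ and apply the Lindeberg theorem to (18). □
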